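# Near-Optimal Error Certificates for Hard-Margin and 2-Norm SVMs from Data Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how tightly the error of a support vector machine (SVM) without offset can be certified from its own training set. A certificate must lie above the true error. We measure its tightness against the probability that a test example attains at most a fixed fraction $\tau\le 1/2$ of the training margin. For the hard-margin SVM trained on $m$ examples of norm at most $R$, with margin $\gamma$, we construct a certificate that exceeds this probability by $\tilde O(R/(\gamma m))$, with high confidence, for every distribution and every $m$. Margin bounds become informative at $m\approx R^2/\gamma^2$, whereas this certificate becomes tight at $m\approx R/\gamma$, up to logarithms. For the 2-norm soft-margin SVM with parameter $C$, the excess is $\tilde O(\sqrt{(1+CR^2)/m})$. We also prove that the hard-margin rate is optimal up to logarithms, for failure probabilities below $m^{-3}$ and outside extreme parameter ranges. The main tool is a PAC-Bayes bound whose prior is learnt from the examples lying outside a region of the feature space.

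**Keywords:** PAC-Bayes bound, data dependent prior, support vector machine, error estimation, minimax lower bound

## 1. Introduction

Anyone who trains a support vector machine (SVM) would like to use all the available examples and still obtain a guarantee close to the error of the resulting classifier. Margin theory meets only part of this demand. It bounds the error of the hard-margin SVM by a quantity of order $R^2/(\gamma^2m)$, where $R$ is the radius of the data, $\gamma$ the margin and $m$ the sample size. This order cannot be improved in the worst case (Grønlund et al., 2020; Hanneke and Kontorovich, 2026). On a particular problem, however, the bound may be far from the error, and it is vacuous when $m<R^2/\gamma^2$.

Parrado-Hernández et al. (2012), extending Ambroladze et al. (2007), attacked this gap by learning the prior in the PAC-Bayes bound of Langford and Shawe-Taylor (2002). Their penalty is the squared distance between the SVM and a classifier trained on $r$ examples, divided by $m-r$. They obtained much tighter values, but also observed that the bounds deteriorate sharply as $C$ grows while the test error changes little. Data dependent priors have since been widely developed (Rivasplata et al., 2018; Dziugaite et al., 2021; Pérez-Ortiz et al., 2021; Wu et al., 2024). We address the question behind that programme: can the gap be closed for every distribution, and how many examples does this take?

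Other approaches do not settle the question. Uniform stability gives a vanishing gap only when $CR^2\to0$, with $C$ multiplying the sum of the losses (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2019). Scenario theory estimates the probability of violating the margin constraint from the number of support vectors (Campi and Garatti, 2021, 2023; Garatti and Campi, 2026), but that probability can be near one for an accurate classifier. Bazinet et al. (2026) transfer a certificate from a surrogate classifier, using additional unlabelled data. Gastpar et al. (2023, 2024) and Feldman et al. (2026) show that some algorithms admit no tight certificate, and that algorithms with stable predictions do. For the SVM, such stability is precisely what has to be proved.

Our main result, Theorem 9, gives a statistic $\hat E$ of the training set such that, with probability at least $1-\delta$, the hard-margin SVM $\mathbf w$ without offset satisfies

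$$\Pr\big(y\langle\mathbf w,\phi(\mathbf x)\rangle\le0\big)-\varepsilon\ \le\ \hat E\ \le\ \Pr\big(y\langle\mathbf w,\phi(\mathbf x)\rangle\le\tau\big)+\varepsilon,\qquad \varepsilon=\tilde O\Big(\frac{R}{\gamma m}\Big).$$

Here $\mathbf w$ is scaled to have training margin one, $\tau\in(0,1/2]$ is any fixed slack, and $\tilde O$ hides powers of $\ln(m/\delta)$ and $1/\tau$. The statistic requires at most $\log_2m$ further SVM-type optimizations. To our knowledge, no earlier distribution-free certificate for this classifier has a vanishing gap when $R^2/\gamma^2$ is of order $m$. The present one does so until $R^2/\gamma^2$ is almost $m^2$.

After the definitions in Section 2, Section 3 develops two bounds. The first divides the sample by location, and learns a prior from the examples outside a region. It shows that the disagreement between two related SVMs is bounded by a penalty with the whole sample size $m$ in the denominator. The second shows that examples whose margin constraint is lowered from one to zero behave like a test set. Section 4 combines the two into the certificate and extends it to the 2-norm soft margin. Section 5 examines tightness and shows that, for $\delta\le m^{-3}$ and the parameter range specified there, no statistic improves on the rate by more than logarithmic factors. Section 6 discusses the limitations, which include large constants and the 1-norm soft margin.

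Several ingredients have known origins. Lemma 3 is a convex perturbation inequality, in the spirit of Raginsky and Recht (2026). Lemma 4 adapts the greedy coreset argument (Clarkson, 2010). Lemma 7 belongs to the theory of Poisson stopping sets (Zuyev, 1999; Privault, 2015; Last and Molchanov, 2022). The telescoping estimator follows multilevel Monte Carlo (Giles, 2008) and resembles the recursion of Wu et al. (2024). The lower bound uses a folding device like that of Ben-Tal and Nemirovski (2001), and an ambiguity at the interpolation threshold like that in Gastpar et al. (2023).

## 2. SVMs and Their Relaxations

We represent an example $(\mathbf x,y)$ by $\mathbf z=y\phi(\mathbf x)$, an element of a separable Hilbert space with $\|\mathbf z\|\le R$. The training examples $\mathbf z_1,\dots,\mathbf z_m$, with $m\ge2$, are drawn independently from a distribution $\mathcal D$. Rescaling the examples does not change the margins of the classifiers below, so we take $R=1$ in Sections 2 and 3. Throughout, $\ell=\ln(4m+4)$, so that $\ell>2$.

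**Definition 1 (Margin error)** *For a weight vector $\mathbf v$, let $\mathrm{err}_t(\mathbf v)=\Pr_{\mathbf z\sim\mathcal D}(\langle\mathbf v,\mathbf z\rangle\le t)$. The true error is $\mathrm{err}_0(\mathbf v)$.*

**Definition 2 (Relaxed SVM)** *For $B\subseteq\{1,\dots,m\}$, let $b_i=0$ for $i\in B$ and $b_i=1$ otherwise. The relaxed SVM $\mathbf w_B$ solves*

$$\min_{\mathbf v}\ \tfrac12\|\mathbf v\|^2\quad\text{subject to}\quad\langle\mathbf v,\mathbf z_i\rangle\ge b_i,\quad i=1,\dots,m.\tag{1}$$

The hard-margin SVM is $\mathbf w=\mathbf w_\emptyset$, and its margin is $\gamma=1/\|\mathbf w\|$. The sample is *separable* if $\mathbf w$ exists. In that case every $\mathbf w_B$ exists and $\|\mathbf w_B\|\le\|\mathbf w\|$.

The optimality conditions give $\mathbf w_B=\sum_i\beta_i\mathbf z_i$, where the multipliers $\beta_i\ge0$ vanish on the constraints that are not tight. Hence $\sum_{i\notin B}\beta_i=\|\mathbf w_B\|^2$. If the multipliers are not unique, we take those of least norm. We write $\alpha_i$ for the multipliers of $\mathbf w$, and $\alpha(B)=\sum_{i\in B}\alpha_i$.

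**Lemma 3 (Cost of a relaxation)** *Let the sample be separable and let $\Delta=\mathbf w-\mathbf w_B$. Then*

$$\|\Delta\|^2+\sum_{i\notin B}(\alpha_i+\beta_i)\,|\langle\Delta,\mathbf z_i\rangle|\le\alpha(B).$$

**Proof** We have $\|\Delta\|^2=\sum_i(\alpha_i-\beta_i)\langle\Delta,\mathbf z_i\rangle$. If $\beta_i>0$, then $\langle\mathbf w_B,\mathbf z_i\rangle=b_i$, so $\langle\Delta,\mathbf z_i\rangle\ge0$. If $\alpha_i>0$, then $\langle\mathbf w,\mathbf z_i\rangle=1$, so $\langle\Delta,\mathbf z_i\rangle\le1-b_i$. Thus the $i$th term equals $-(\alpha_i+\beta_i)|\langle\Delta,\mathbf z_i\rangle|$ for $i\notin B$, and is at most $\alpha_i$ for $i\in B$. ■

This is the reason for relaxing examples instead of removing them. A removed example can acquire a very negative margin, whereas the margin of a relaxed support vector falls by at most one.

## 3. Bounds for Relaxed SVMs

This section shows that $\mathbf w_B$ predicts almost like $\mathbf w$, and that its risk can be measured on the examples in $B$.

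### 3.1 Bounds Based on a Prior Learnt outside a Region

Suppose that the examples in some region carry small multipliers. The next lemma says that the examples outside the region, together with a few inside it, nearly reproduce the SVM.

**Lemma 4 (Local coreset)** *Let $\mathbf v=\mathbf w_B$ have multipliers $\beta_i$. Let $I$ be a set of indices, and let $a\ge1$ be an integer with $a\ge\sum_{i\in I}\beta_i$. For $K\subseteq I$, let $\mathbf v_K$ solve (1) with the constraints in $I\setminus K$ deleted. Then some $K$ with $|K|\le a$ satisfies $\|\mathbf v-\mathbf v_K\|^2\le4a$.*

**Proof** If $\mathbf u$ is the point of least norm in a convex set containing $\mathbf u'$, then

$$\|\mathbf u'-\mathbf u\|^2\le\|\mathbf u'\|^2-\|\mathbf u\|^2.\tag{2}$$

Put $G_K=\frac12(\|\mathbf v\|^2-\|\mathbf v_K\|^2)$, and let $\xi\ge0$ be the largest violation of a constraint of (1) by $\mathbf v_K$. By convexity,

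$$G_K\le\langle\mathbf v,\mathbf v-\mathbf v_K\rangle=\sum_i\beta_i\big(b_i-\langle\mathbf v_K,\mathbf z_i\rangle\big)\le a\xi .$$

Start from $K=\emptyset$ and, while $G_K>0$, add the most violated constraint. The solution moves by at least $\xi$. By (2), $G_K$ falls by at least $\xi^2/2\ge G_K^2/(2a^2)$. Hence $G_K$ either reaches zero or its reciprocal grows by at least $1/(2a^2)$. After at most $a$ steps we have $G_K\le2a$, and (2) gives the claim. ■

With $\mathbf v_K$ as the centre of a prior, we obtain a margin bound in which only the multipliers inside the region are charged.

**Theorem 5 (Localized prior PAC-Bayes bound)** *Fix disjoint index sets $B$ and $T$ with $|T|\ge m/2$, and fix $\Lambda\ge\ell$. With probability at least $1-6e^{-\Lambda}$, if $\mathbf v=\mathbf w_B$ exists and has multipliers $\beta_i$, then for all vectors $\mathbf u$,*

$$\Pr_{\mathbf z\sim\mathcal D}\Big(\langle\mathbf v,\mathbf z\rangle\le\tfrac12,\ |\langle\mathbf u,\mathbf z\rangle|\ge1\Big)\le\frac{540}m\Big(\ell\|\mathbf u\|^2+\ell\!\!\sum_{i\in T:\,|\langle\mathbf u,\mathbf z_i\rangle|>1/2}\!\!\beta_i+\Lambda\Big),\tag{3}$$

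*and moreover*

$$\mathrm{err}_{1/2}(\mathbf v)\le\frac{540}m\big(\ell\|\mathbf v\|^2+\Lambda\big).\tag{4}$$

**Proof** In infinite dimension, a Gaussian vector $\mathbf p$ is understood as a sequence of coordinates in an orthonormal basis. Then $\langle\mathbf p,\mathbf z\rangle$ denotes the corresponding series, which converges almost surely for each $\mathbf z$ and is set to zero where it diverges. The identity $\mathrm{KL}(\mathcal N(\mathbf a,I)\|\mathcal N(\mathbf 0,I))=\|\mathbf a\|^2/2$ remains valid. Let $\mu^2=32\ell$.

*The moment bound.* A parameter is a triple $(\mathbf p,K,\mathbf q)$ with $K\subseteq T$. Define

$$U=\{\mathbf z:|\langle\mathbf p,\mathbf z\rangle|\ge3\mu/4\},\qquad I_{\mathbf p}=\{i\in T:\mathbf z_i\in U\}.$$

Let $\mathbf v_{\mathbf p,K}$ solve (1) with the constraints in $I_{\mathbf p}\setminus K$ deleted, and set it to zero if that program is infeasible. With $n=|T\setminus K|$, put

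$$W=\{\mathbf z\in U:\ \mu\langle\mathbf v_{\mathbf p,K},\mathbf z\rangle+\langle\mathbf q,\mathbf z\rangle\le3\mu/4\},\qquad Z=\mathbb 1[\mathbf z_i\notin W\text{ for all }i\in T\setminus K]\;e^{n\mathcal D(W)/2}.$$

We claim that $\mathbb E Z\le2$ for every fixed parameter. This is clear if $\mathcal D(U)=0$. Otherwise, condition on $I'=I_{\mathbf p}\setminus K$ and on all examples with indices outside $I'$. This determines $W$, and the examples in $I'$ are independent draws from $\mathcal D(\cdot\mid U)$. With $r=\mathcal D(W)/\mathcal D(U)\in[0,1]$, the conditional expectation of $Z$ is

$$(1-r)^{|I'|}e^{rn\mathcal D(U)/2}\le e^{r(n\mathcal D(U)/2-|I'|)}\le1+e^{n\mathcal D(U)/2-|I'|}.$$

Since $|I'|$ is binomial, $\mathbb Ee^{-|I'|}\le e^{-(1-1/e)n\mathcal D(U)}$. The claim follows.

*The prior.* Let $P$ draw the three components independently, with $\mathbf p,\mathbf q\sim\mathcal N(\mathbf 0,I)$ and $P(K)\propto m^{-|K|}$. The normalizing constant for $K$ is $(1+1/m)^{|T|}\le e$. By Markov's inequality, $\mathbb E_P(1+Z)\le e^\Lambda$ with probability at least $1-3e^{-\Lambda}$. On this event, the change of measure inequality gives, for every distribution $Q$,

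$$\mathbb E_Q\ln(1+Z)\le\mathrm{KL}(Q\|P)+\Lambda.\tag{5}$$

*The posterior.* Given $\mathbf u$, let $a$ be one plus the integer part of the sum of multipliers in (3). Let $\mathbf g,\mathbf g'$ be independent standard Gaussians and set $\mathbf p=\mu\mathbf u+\mathbf g$.

If $|\langle\mathbf g,\mathbf z_i\rangle|<\mu/4$ for all $i$, then every $i\in I_{\mathbf p}$ has $|\langle\mathbf u,\mathbf z_i\rangle|>1/2$. In this case choose $K$ by Lemma 4 with $I=I_{\mathbf p}$, and set $\mathbf q=\mu(\mathbf v-\mathbf v_{\mathbf p,K})+\mathbf g'$. Otherwise set $K=\emptyset$ and $\mathbf q=\mathbf g'$. By the chain rule, the resulting law $Q$ satisfies

$$\mathrm{KL}(Q\|P)\le\tfrac12\mu^2\|\mathbf u\|^2+(1+a\ln m)+2\mu^2a\le16\ell\|\mathbf u\|^2+66\ell a .$$

Let $\mathcal G$ be the event that $|\langle\mathbf g,\mathbf z_i\rangle|$ and $|\langle\mathbf g',\mathbf z_i\rangle|$ are below $\mu/4$ for all $i$. On $\mathcal G$ we have $W=\{\mathbf z\in U:\langle\mu\mathbf v+\mathbf g',\mathbf z\rangle\le3\mu/4\}$, and this set contains no example of $T$.

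Let $X$ be the set whose probability is bounded in (3). A point $\mathbf z\in X$ lies in $W$ whenever $\mathcal G$ holds and $|\langle\mathbf g,\mathbf z\rangle|,|\langle\mathbf g',\mathbf z\rangle|<\mu/4$. Each of these $2m+2$ inequalities fails with probability at most $e^{-\mu^2/32}=1/(4m+4)$. Therefore $\mathbb E[\mathbb 1_{\mathcal G}\mathcal D(W)]\ge\mathcal D(X)/2$. Since $|T|\ge m/2$ and $|K|\le a$,

$$\mathbb E_Q\ln(1+Z)\ge\frac{m\mathcal D(X)}8-\frac a2 .$$

By (5), $m\mathcal D(X)\le128\ell\|\mathbf u\|^2+530\ell a+8\Lambda$, which implies (3).

For (4), omit $\mathbf p$, take $U$ to be the whole space, and repeat the argument with $a=1+\lfloor\|\mathbf v\|^2\rfloor$. This costs another $3e^{-\Lambda}$ in probability. ■

Inequality (4) is the classical margin bound. Inequality (3) lets us compare two classifiers. Let $\chi(t)=\min(\max(t,0),1/2)$ and define

$$\mathrm{dist}(\mathbf v,\mathbf v')^2=\mathbb E_{\mathbf z\sim\mathcal D}\big(\chi(\langle\mathbf v,\mathbf z\rangle)-\chi(\langle\mathbf v',\mathbf z\rangle)\big)^2 .$$

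**Corollary 6 (Stability of predictions)** *Fix $B$ with $|B|\le m/2$, and fix $\Lambda\ge\ell$. With probability at least $1-12e^{-\Lambda}$, if the sample is separable, then (4) holds for $\mathbf w_B$ and*

$$\mathrm{dist}(\mathbf w,\mathbf w_B)^2\le\frac{1080}{m}\big(\ell^2\alpha(B)+\Lambda\big).$$

**Proof** Apply Theorem 5 to both $\mathbf v=\mathbf w$ and $\mathbf v=\mathbf w_B$, with $T$ the complement of $B$. Let $\Delta=\mathbf w-\mathbf w_B$ and take $\mathbf u=\Delta/t$ with $0<t\le1/2$. Since $\mathbb 1[|x|>t/2]\le|x|/t^2$, Lemma 3 gives

$$\Pr\big(\langle\mathbf v,\mathbf z\rangle\le\tfrac12,\ |\langle\Delta,\mathbf z\rangle|\ge t\big)\le\frac{540}m\Big(\frac{\ell\,\alpha(B)}{t^2}+\Lambda\Big).$$

Integrate against $2t\,dt$ over $(0,1/2]$, bounding the probability by one for $t<1/(2\sqrt m)$. This yields

$$\mathbb E\Big[\mathbb 1[\langle\mathbf v,\mathbf z\rangle\le\tfrac12]\min\big(\langle\Delta,\mathbf z\rangle^2,\tfrac14\big)\Big]\le\frac{540}m\big(\ell^2\alpha(B)+\Lambda\big).$$

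The clipped margins agree unless one of the two margins is at most $1/2$, and they differ by at most $\min(|\langle\Delta,\mathbf z\rangle|,1/2)$. Adding the bounds for the two choices of $\mathbf v$ completes the proof. ■

The multipliers sum to $\|\mathbf w\|^2$, so an average block of size $k$ has $\alpha(B)=k\|\mathbf w\|^2/m$. Dividing by $k$, as a bound based on a split of the sample would, leaves $\|\mathbf w\|^2/m$. Dividing by $m$ leaves $k\|\mathbf w\|^2/m^2$.

### 3.2 Bounds Based on the Relaxed Examples

The relaxed examples still influence $\mathbf w_B$, but only through those that have margin zero. We handle this dependence with a Poisson identity, whose short proof we include.

A measurable map $V$ from finite multisets to sets is a *stopping set* if $V(N')=V(N)$ whenever $N'\cap V(N)=N\cap V(N)$.

**Lemma 7 (Stopping set identity)** *Let $N$ be a Poisson process with finite intensity $\nu$, let $V$ be a stopping set, and let $A=N\cap V(N)$.*

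*(a) Given $A$, the remaining points form a Poisson process with intensity $\nu$ restricted to $V(A)^c$.*

*(b) Let $h_A$ be uniformly bounded functions, each of which agrees on $V(A)$ with one fixed bounded function $f$. Then*

$$\mathbb E\exp\Big(\sum_{\mathbf z\in N}h_A(\mathbf z)-\int(e^{h_A}-1)\,d\nu\Big)=1.\tag{6}$$

**Proof** Call a multiset $A$ closed if all its points lie in $V(A)$. By the stopping property, $N$ has exactly one decomposition into a closed multiset $A$ and points outside $V(A)$, namely the one with $A=N\cap V(N)$. For any $F\ge0$, therefore,

$$\mathbb EF(A,N\setminus A)=e^{-\|\nu\|}\sum_{s,n\ge0}\frac1{s!\,n!}\int_{A\text{ closed}}\int_{(V(A)^c)^n}F\;d\nu^n\,d\nu^s ,$$

where $\|\nu\|$ is the total mass. This proves (a). It also shows that $A$ has density $e^{-\nu(V(A))}/s!$ with respect to $\nu^s$ on closed $s$-tuples.

These densities have total mass one for every finite intensity. Using this fact for the intensity $e^f\nu$ gives

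$$\mathbb E\exp\Big(\sum_{\mathbf z\in A}f(\mathbf z)-\int_{V(A)}(e^f-1)\,d\nu\Big)=1 .$$

By (a) and the Laplace functional of a Poisson process, the remaining factor in (6) has conditional mean one given $A$. ■

Fix $\tau\in(0,1/2]$. Let $\psi$ be the ramp function that equals one on $(-\infty,\tau/3]$, equals zero on $[2\tau/3,\infty)$, and is linear in between. Write $\psi_B(\mathbf z)=\psi(\langle\mathbf w_B,\mathbf z\rangle)$, with $\psi_B\equiv1$ if (1) is infeasible.

**Theorem 8 (Test bound on relaxed examples)** *Fix index sets $B\subseteq B'$ with $|B|=k\ge1$, and fix $\Lambda\ge1$. Let $h$ be one of the functions $\psi_B$ and $\psi_B-\psi_{B'}$, and let $\sigma^2=\mathbb E_{\mathcal D}h^2$. With probability at least $1-11k^{3/2}e^{-\Lambda}$,*

$$\Big|\frac1k\sum_{i\in B}h(\mathbf z_i)-\mathbb E_{\mathcal D}h\Big|\le3\sigma\sqrt{\frac\Lambda k}+\frac{2\Lambda}k .$$

**Proof** Condition on the examples outside $B$, and replace those in $B$ by a Poisson process $N$ with intensity $k\mathcal D$. In both programs, each point of $N$ imposes the constraint $\langle\mathbf v,\mathbf z\rangle\ge0$. Define

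$$V(N)=\{\mathbf z:\langle\mathbf w_B,\mathbf z\rangle\le0\},\qquad V'(N)=\{\mathbf z:\langle\mathbf w_{B'},\mathbf z\rangle\le0\},$$

taking the whole space when the program is infeasible. Adding or deleting finitely many strictly satisfied constraints does not change the solution of a convex program, so both maps are stopping sets. Also $\psi_B=1$ on $V$ and $\psi_{B'}=1$ on $V'$.

If $h=\psi_B$, identity (6) applies directly to $\lambda h$ for every real $\lambda$. In this case put $h_1=h$ and $h_2=0$.

If $h=\psi_B-\psi_{B'}$, put $h_1=h\mathbb 1_{(V')^c}$ and $h_2=h\mathbb 1_{V'}$. We verify (6) for $\lambda h_1$ and $\lambda h_2$.

- For $h_1$, condition on $A'=N\cap V'$. This fixes $V'$ and $\psi_{B'}$, and the other points $N'$ are Poisson on $(V')^c$. The map $N'\mapsto V(A'\cup N')\setminus V'$ is a stopping set. On it, $h_1$ equals the fixed function $1-\psi_{B'}$. Elsewhere, $h_1$ is determined by the points in the stopping set. Lemma 7(b) applies.
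- For $h_2$, which vanishes on $V$, condition on $A=N\cap V$. This fixes $V$ and $\psi_B$, and the other points $N'$ are Poisson on $V^c$. The function $h_2$ equals the fixed function $\psi_B-1$ on the stopping set $V'(A\cup N')\setminus V$, and is zero elsewhere. Lemma 7(b) applies again.

Now apply Markov's inequality to (6) for $j=1,2$ and $\lambda\in\{\pm1/n:1\le n\le k\}$, and use $e^x\le1+x+x^2$ for $|x|\le1$. Outside an event of probability $4ke^{-\Lambda}$,

$$\lambda\Big(\sum_{\mathbf z\in N}h_j(\mathbf z)-k\mathbb E_{\mathcal D}h_j\Big)\le k\lambda^2\mathbb E_{\mathcal D}h_j^2+\Lambda .$$

Conditioning on $|N|=k$ restores the original sample. It multiplies the failure probability by at most $e\sqrt k$, since $\Pr(|N|=k)\ge1/(e\sqrt k)$.

As $h_1$ and $h_2$ have disjoint supports, the deviation in the statement is at most $\sigma^2/n+2n\Lambda/k$ for every $n\le k$. Take $n=\max(1,\lceil\sigma\sqrt{k/(2\Lambda)}\rceil)$. ■

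## 4. Combining the Bounds in the Design of a Certificate

A small block gives a classifier close to the SVM but few test examples, and a large block gives the opposite. We therefore use a sequence of block sizes, and estimate on each small block only a small correction.

### 4.1 Formulation of the Certificate

Given $\delta\in(0,1)$ and $\tau\in(0,1/2]$, define

$$\Lambda=\ln\frac{20m^4}\delta,\qquad\rho=\frac{\ell^2R\|\mathbf w\|\sqrt\Lambda}{\tau m},\qquad\kappa=\frac\Lambda{\tau^2m}.$$

Let $J=\lfloor\log_2(m/2)\rfloor$ and $k_j=2^j$. The statistic is computed as follows.

1. Train the SVM $\mathbf w$ on all $m$ examples.
2. For each shift $s\in\{1,\dots,m\}$, consider the nested blocks $B_j=\{s+1,\dots,s+k_j\}$, for $0\le j\le J$, with indices taken modulo $m$. Keep the shift that minimizes $\sum_j\alpha(B_j)/k_j$.
3. Let $j_0$ be the largest $j\le J$ with $k_j\le\Lambda/\rho$, or zero if there is none. Train $\mathbf w_{B_j}$ for $j_0\le j\le J$.
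4. Let $\hat E$ be the following number, clipped to $[0,1]$:

$$\frac1{k_J}\sum_{i\in B_J}\psi_{B_J}(\mathbf z_i)+\sum_{j=j_0}^{J-1}\frac1{k_j}\sum_{i\in B_j}\big(\psi_{B_j}(\mathbf z_i)-\psi_{B_{j+1}}(\mathbf z_i)\big).\tag{7}$$

The relaxed SVMs are used only to compute $\hat E$. The classifier being certified is $\mathbf w$ itself.

### 4.2 Accuracy of the Certificate

**Theorem 9 (Certificate for the hard-margin SVM)** *For every distribution $\mathcal D$ on the ball of radius $R$, every $m\ge2$, $\delta\in(0,1)$ and $\tau\in(0,1/2]$, with probability at least $1-\delta$, if the sample is separable then*

$$\mathrm{err}_0(\mathbf w)-\varepsilon\le\hat E\le\mathrm{err}_\tau(\mathbf w)+\varepsilon,\qquad\varepsilon=c\left(\frac{\ell^2R\|\mathbf w\|\sqrt\Lambda}{\tau m}+\frac\Lambda{\tau^2m}\right),\tag{8}$$

*where one may take $c=14000$. In particular, the computable number $\hat E+\varepsilon$ bounds the true error and is at most $\mathrm{err}_\tau(\mathbf w)+2\varepsilon$.*

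**Proof** Rescale so that $R=1$. Over all shifts there are at most $m^2$ blocks. For each of them, apply Corollary 6, and apply Theorem 8 to the corresponding term of (7). The total failure probability is at most $m^2(12+11m^{3/2})e^{-\Lambda}\le\delta$. We work on the complementary event, which covers the data dependent choices of the shift and of $j_0$. We may assume $\rho<1$, since otherwise (8) is trivial.

*The chosen blocks.* The average of $\alpha(B_j)/k_j$ over the shifts is $\|\mathbf w\|^2/m$, and $J+1\le2\ell$. Hence, for the chosen shift, the numbers $x_j=\ell^2\alpha(B_j)/(\tau^2mk_j)$ satisfy

$$\sum_jx_j\le\frac{2\rho^2}{\ell\Lambda},\qquad\sum_j\sqrt{\Lambda x_j}\le2\rho,\tag{9}$$

the second inequality by Cauchy–Schwarz. With $d_j=\mathrm{dist}(\mathbf w,\mathbf w_{B_j})$, Corollary 6 reads

$$d_j^2/\tau^2\le1080\,(k_jx_j+\kappa).\tag{10}$$

The definition of $j_0$ and the bound $k_J>m/4$ give

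$$k_{j_0}\le\Lambda/\rho,\qquad\Lambda/k_{j_0}\le\max(2\rho,4\Lambda/m)\le2\rho+\kappa.\tag{11}$$

*The target of the sum.* The population counterparts of the terms of (7) telescope to $E^*=\mathbb E_{\mathcal D}\psi_{B_{j_0}}$. For all real $t$ and $t'$,

$$\mathbb 1[t\le0]-\frac9{\tau^2}(\chi(t)-\chi(t'))^2\le\psi(t')\le\mathbb 1[t\le\tau]+\frac9{\tau^2}(\chi(t)-\chi(t'))^2 .$$

Thus $E^*$ lies within $9d_{j_0}^2/\tau^2$ of the interval $[\mathrm{err}_0(\mathbf w),\mathrm{err}_\tau(\mathbf w)]$. By (9)–(11), this distance is at most $9720(\rho+\kappa)$.

*The deviations.* Since $|\psi(t)-\psi(t')|\le(3/\tau)|\chi(t)-\chi(t')|$, the correction at level $j$ has $\sigma_j\le3(d_j+d_{j+1})/\tau$. By (9)–(11),

$$\sum_{j=j_0}^{J-1}3\sigma_j\sqrt{\frac\Lambda{k_j}}\le9\sqrt{1080}\sum_{j=j_0}^{J-1}\Big(\sqrt{\Lambda x_j}+\sqrt{2\Lambda x_{j+1}}+2\sqrt{\frac{\kappa\Lambda}{k_j}}\Big)\le3500(\rho+\kappa).$$

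For the first term of (7), inequality (4) gives $\sigma_J^2\le540(\ell\|\mathbf w\|^2+\Lambda)/m$. Hence $3\sigma_J\sqrt{\Lambda/k_J}\le140(\rho+\kappa)$. Finally, the terms $2\Lambda/k_j$ sum to at most $4\Lambda/k_{j_0}\le8(\rho+\kappa)$.

Clipping cannot increase the distance from $E^*$. Adding the four contributions proves (8). ■

### 4.3 Soft Margins and Model Selection

The 2-norm soft-margin SVM and its relaxations minimize

$$\tfrac12\|\mathbf v\|^2+\tfrac C2\sum_i\big(b_i-\langle\mathbf v,\mathbf z_i\rangle\big)_+^2 .$$

For the unrelaxed solution $\mathbf w$, let $\xi_i=(1-\langle\mathbf w,\mathbf z_i\rangle)_+$ and $\alpha_i=C\xi_i$. Put

$$M^2=(R^2+1/C)\Big(\|\mathbf w\|^2+C\sum_i\xi_i^2\Big).$$

Comparison with $\mathbf v=\mathbf 0$ shows that $M^2\le(1+CR^2)m$. Compute $\hat E$ as in Section 4.1, using these programs and replacing $R\|\mathbf w\|$ by $M$.

**Corollary 10 (Certificate for the 2-norm soft-margin SVM)** *For every $C>0$ and all $\mathcal D,m,\delta,\tau$ as in Theorem 9, the inequalities in (8) hold with probability at least $1-\delta$, without any separability condition, with*

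$$\varepsilon=c\left(\frac{\ell^2}\tau\sqrt{\frac{(1+CR^2)\Lambda}m}+\frac\Lambda{\tau^2m}\right).$$

**Proof** Give each example an independent uniform tag $t\in\{1,\dots,n\}$, and replace $\mathbf z$ by $(\mathbf z,\mathbf e_t/\sqrt C)$, where the $\mathbf e_t$ are new orthonormal vectors. With probability at least $1-m^2/n$, the training tags are distinct. The hard-margin programs for the tagged examples are then the soft-margin programs above. They have the same multipliers, and the product of the radius and the norm of the unrelaxed solution is $M$.

For $i\in B$, the tagged margin is $\max(\langle\mathbf w_B,\mathbf z_i\rangle,0)$, so the values of $\psi$ in (7) are unchanged. A test example keeps its margin unless its tag has already occurred, which has probability at most $m/n$. Apply Theorem 9 and let $n\to\infty$. ■

For fixed $C$, $R$ and $\tau$, this is the rate of an independent test set of size $m$, up to logarithms and the margin slack. The width vanishes even when $CR^2$ grows almost linearly in $m$.

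The certificate can also select hyperparameters. Given $G$ fixed pairs of a bounded kernel and a value of $C$, use confidence $\delta/G$ for each and choose the smallest $\hat E_g+\varepsilon_g$. With probability at least $1-\delta$, the selected SVM has true error at most $\min_g\{\mathrm{err}_\tau(\mathbf w_g)+2\varepsilon_g\}$. Every $\mathbf w_g$ in this comparison is trained on all $m$ examples.

## 5. Tightness

We first compare the certificate with earlier bounds on a problem that can be solved exactly, and then compare it with all possible certificates.

### 5.1 A Worked Example

Let $\mathbf z=(s\,\mathbf e_0+\mathbf e_t)/\sqrt2$, where $s=1$ with probability $3/4$, $s=-1$ otherwise, and $t$ is independent and uniform on $\{1,\dots,m^3\}$. With probability tending to one, the training tags are distinct. Put $\bar s=\sum_is_i/(m+1)$, which tends to $1/2$. Substitution in the optimality conditions gives $\alpha_i=2(1-s_i\bar s)$, and a test example with a new tag has margin $s\bar s$. Thus $\mathrm{err}_0(\mathbf w)$ and $\mathrm{err}_{1/4}(\mathbf w)$ both tend to $1/4$.

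Every example is a support vector, so counting support vectors gives the bound one. The radius-margin quantity $\|\mathbf w\|^2/m$ tends to $3/2$.

Next consider the prior PAC-Bayes bound with posterior $\mathcal N(\lambda\mathbf w,I)$ and a prior of identity covariance centred in the span of $r$ examples. The tag coordinates of the other examples force $\mathrm{KL}/(m-r)\ge(1-o(1))\lambda^2/4$. The bound is therefore at least $1-e^{-\lambda^2/4}-o(1)$. When valid, it also exceeds the error of the stochastic classifier, which is $1/4+\tilde F(\lambda/2)/2+o(1)$, where $\tilde F$ is the Gaussian tail function. Considering $\lambda\ge1.4$ and $\lambda\le1.4$ separately, the bound is at least $0.37-o(1)$ for every $r$ and $\lambda$.

The certificate of Theorem 9, with $\tau=1/4$, equals $1/4+\tilde O(m^{-1/2})$.

### 5.2 A Lower Bound for All Certificates

Let $\mathcal P(\gamma)$ be the set of distributions on the unit ball for which some unit vector $\mathbf u$ satisfies $\langle\mathbf u,\mathbf z\rangle\ge\gamma$ almost surely. For these distributions $\|\mathbf w\|\le1/\gamma$.

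**Theorem 11 (Lower bound)** *There is an absolute constant $c_1$ with the following property. Let $k\ge1$ and $m,d\ge c_1$ be integers with $c_1kd\ln^2m\le m$, and put*

$$\gamma=\frac1{c_1\sqrt k\,d\ln^2m},\qquad\varepsilon=\frac{kd}{100m}.$$

*For every possibly randomized statistic $\hat E$ of the training sample, there is a finitely supported $\mathcal D\in\mathcal P(\gamma)$ such that the hard-margin SVM satisfies*

$$\Pr\Big(\hat E\notin\big[\mathrm{err}_0(\mathbf w)-\varepsilon,\ \mathrm{err}_{1/2}(\mathbf w)+\varepsilon\big]\Big)\ge m^{-2k}.$$

The proof is in Appendix A. To compare the two theorems, fix $\gamma$ and $\delta\le m^{-3}$, and take

$$k=\Big\lfloor\frac{\ln(1/\delta)}{3\ln m}\Big\rfloor,\qquad d=\Big\lfloor\frac{\min\{1/(\gamma\sqrt k),\,m/k\}}{c_1\ln^2m}\Big\rfloor .$$

Suppose $m,d\ge c_1$. This requires only that $1/\gamma^2$ and $m$ exceed $\ln(1/\delta)$ by polylogarithmic factors. Then, for any fixed $\tau\le1/2$, the best $\varepsilon$ attainable in (8) with confidence $1-\delta$, uniformly over $\mathcal P(\gamma)$, is

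$$\min\Big\{1,\ \frac{\sqrt{\ln(1/\delta)}}{\gamma m}\Big\}$$

up to constants and powers of $\ln m$. The dependence on the margin, the sample size and the confidence is therefore optimal up to those factors.

## 6. Conclusions

Up to a fixed slack in the margin, the hard-margin SVM can be certified from its own training set with accuracy $\tilde O(R/(\gamma m))$. In the range of Section 5.2, no certificate does substantially better. Thus the sample size needed to know how well an SVM generalizes is about the square root of the sample size needed to guarantee that it generalizes well. The gain comes from learning the prior outside a region of the feature space, which puts the whole sample size in the denominator of the penalty.

The results have several limitations. The constants are large and we report no experiments, so we make no claim of numerical improvement at ordinary sample sizes. The 1-norm soft-margin SVM used by Parrado-Hernández et al. (2012) is covered only when it coincides with the hard-margin solution, because Lemma 3 fails for multipliers that stay at their upper limit. We also do not determine the optimal dependence on $\tau$, or the optimal rate when $\delta$ is constant.

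## Appendix A.

This appendix proves Theorem 11. We make the SVM interpolate $d$ real labels with a linear function of $d$ variables. In one family of distributions the interpolant also fits the unseen labels, and in another it does not. The sample cannot reliably distinguish the two families.

The notation here is local. Implied constants are absolute, and $d$ is large. Set

$$H=40\sqrt{d\ln d},\qquad L=\lceil4\log_2d\rceil,\qquad r_l=2^{-l}H,\qquad o_l=(L-l)r_l/2\quad(0\le l\le L).$$

Then $r_L\le d^{-3}$.

### A.1 Affine Constraints as Examples

Consider a finite family of affine functions $g(\omega)=\langle\mathbf a_g,\omega\rangle+b_g$ with $|b_g|\le B_0$, and let $B_0,M\ge1$. Add three coordinates. Represent $g$ by the example $\mathbf z_g=(\mathbf a_g,b_g/B_0,1,0)$, and introduce three *anchors*

$$(\mathbf 0,1/B_0,0,0),\qquad(\mathbf 0,0,1,0),\qquad(\mathbf 0,0,-1,M^{-1/2}).$$

Suppose that $\omega$ minimizes $\frac12\|\omega\|^2$ subject to $g\ge0$ for all $g$ in a subfamily, with multipliers $\lambda_g$ of sum at most $M$. Then the SVM trained on that subfamily and the anchors is

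$$\mathbf w=(\omega,B_0,1,2\sqrt M),\qquad\text{so that}\qquad\langle\mathbf w,\mathbf z_g\rangle=1+g(\omega)\ \text{ for every }g.\tag{12}$$

Indeed, $\sum\lambda_gb_g=-\|\omega\|^2$. The optimality conditions therefore hold with the multipliers $\lambda_g$ and the anchor multipliers $B_0^2+\|\omega\|^2$, $1+2M-\sum\lambda_g$ and $2M$.

Moreover, if $g(\omega')\ge-1$ for the whole family, then

$$(\omega',B_0,2,3\sqrt M)\tag{13}$$

has margin at least one on all the examples and anchors.

### A.2 Folding Constraints

On variables $q_0,\dots,q_L$, impose the $2L$ *folding constraints*

$$q_l\pm(q_{l-1}-r_l)\ge0,\qquad l=1,\dots,L.$$

For $y\in[0,H]$, define $f_0(y)=y$ and $f_l(y)=|f_{l-1}(y)-r_l|\in[0,r_l]$. Let $s_l$ be the sign of $f_{l-1}(y)-r_l$, taking the sign of zero to be one. Let $\sigma_l=q_l-s_l(q_{l-1}-r_l)$, which is one of the two folding functions at level $l$.

A *label* is an odd multiple of $r_L$ in $[0,H]$. Every label satisfies $f_L(y)=0$. The *query* for a label $y$ is the single constraint $-t_y\ge0$, where

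$$t_y=q_L+\sum_{l=1}^L\sigma_l .$$

We have the identity

$$q_{l-1}-f_{l-1}(y)=s_l\big(q_l-f_l(y)-\sigma_l\big).$$

For a label $y$, it expresses each $q_l-f_l(y)$ as a signed sum of $q_L$ and some of the $\sigma_i$. We need three properties.

**(F1)** If $y$ is a label and $q_l=f_l(q_0)$ for all $l$, then

$$|q_0-y|\le t_y\le(2L+1)|q_0-y|.$$

The lower bound follows from the signed sum. The upper bound follows from the identity, because each $f_l$ is 1-Lipschitz.

**(F2)** For a label $y$, the functions $\sigma_l$, $q_L$ and $-t_y$ all vanish at $q=f(y)$. Up to a constant, any linear form $\sum_{l=0}^La_lq_l$ is a nonnegative combination of them, with total weight at most $(2L+3)\|a\|_1$. To see this, expand the form in the $\sigma_l$ and $q_L$, and add $\|a\|_1(q_L+\sum\sigma_l-t_y)$, which is zero. Note that $q_L$ is the average of the two folding functions at level $L$.

**(F3)** Let $y\in[0,H]$ be arbitrary. Define $\lambda_L=f_L(y)$ and $\lambda_l=f_l(y)+o_l+s_{l+1}\lambda_{l+1}$ for $1\le l<L$. Since $o_{l-1}=r_l+2o_l$, downward induction gives $0\le\lambda_l\le o_{l-1}$. The form $\sum\lambda_l\sigma_l$ has coefficient $f_l(y)+o_l$ on $q_l$ for $l\ge1$. Its coefficient on $q_0$ is $-\varphi(y)$, where $\varphi(y)=s_1\lambda_1$ and $|\varphi|\le LH/2$. We set $\varphi=0$ outside $[0,H]$.

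### A.3 Two Random Distributions

There are $k$ independent blocks on disjoint coordinates. In each block, draw independently

$$\mathbf x_1,\dots,\mathbf x_{2d}\sim\mathcal N(\mathbf 0,I_d/d),\qquad\mathbf u\sim\mathcal N(\mathbf 0,dI_d).$$

In family $\iota\in\{0,1\}$, let $y_j$ be the label nearest to $\langle\mathbf u,\mathbf x_j\rangle+\iota d^{-1/2}+H/2$.

The coordinates of $\omega$ in a block are a vector $\theta\in\mathbb R^d$ and the numbers $q_{j,l}+o_l$, for $j\le2d$ and $1\le l\le L$. Put $q_{j,0}=\langle\theta,\mathbf x_j\rangle+H/2$. For each $j$, include the folding constraints on $q_{j,0},\dots,q_{j,L}$ and the query for $y_j$. Convert them to examples as in A.1, with $B_0$ and $M$ sufficiently large constant multiples of $LH$ and $kd^2\ln^3d$ respectively.

If all $\|\mathbf x_j\|\le2$, every example has squared norm at most $4L+6$. We divide all examples by $\sqrt{4L+6}$, which leaves the margins in (12) unchanged.

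Give each query probability $(\ln2)/m$. Give each folding example and each of the first two anchors probability $2(\ln m)/m$. The third anchor takes the remainder, which is at least $1/2$ when $c_1$ is large. Sampling consists of drawing $m$ names from this fixed distribution and revealing the corresponding vectors.

Let $\mathcal E$ be the event that every folding example and anchor is drawn, and that exactly $d$ distinct queries are drawn in each block. Then

$$\Pr(\mathcal E)=\Omega\big((2\sqrt d)^{-k}m^{-1/2}\big).\tag{14}$$

To prove this, replace the counts by independent Poisson variables with the same means. The probability in (14) is at least the Poisson probability that $\mathcal E$ holds and the total count is $m$.

Each query is now present with probability $1/2$, so the condition on the queries has probability at least $(2\sqrt d)^{-k}$. Given this condition, the total count excluding the third anchor keeps its unconditional mean and has variance $O(m)$. Each folding example, and each of the first two anchors, is absent with probability $m^{-2}$. So with conditional probability at least $1/2$, none of these is absent and that total is within $O(\sqrt m)$ of its mean. The count of the third anchor then completes the total to $m$ with probability $\Omega(m^{-1/2})$. This proves (14).

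### A.4 The SVM on a Good Event

Fix a sequence of names in $\mathcal E$ and consider one block. Let $A$ index the queries that were drawn, and let $X$ be the matrix with rows $\mathbf x_j$, $j\in A$. Define

$$\mathbf h=d^{-1/2}X^{-1}\mathbf 1,\qquad\mathbf v=\mathbf u+\iota\mathbf h .$$

For $j\in A$, the label $y_j$ is the one nearest to $\langle\mathbf v,\mathbf x_j\rangle+H/2$. Consequently, *the training sample is the same function of the vectors $\mathbf x_j$ and $\mathbf v$ in both families.*

Let $\hat{\mathbf v}$ solve $\langle\hat{\mathbf v},\mathbf x_j\rangle+H/2=y_j$ for $j\in A$. Put $p_j=\langle\hat{\mathbf v},\mathbf x_j\rangle+H/2$ for all $j$, and

$$\boldsymbol\mu=X^{-\top}\Big(\hat{\mathbf v}+\sum_{j\notin A}\varphi(p_j)\mathbf x_j\Big).\tag{15}$$

Call the block *good* if the following conditions hold, where $K$ is a large absolute constant.

1. $d\le\|\mathbf h\|^2\le4d$ and $\langle\mathbf v,\mathbf h\rangle\ge0$.
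2. $d/2\le\|\mathbf v\|\le2d$. For all $j$, $\|\mathbf x_j\|\le2$ and $|\langle\mathbf v,\mathbf x_j\rangle|,|\langle\mathbf h,\mathbf x_j\rangle|\le H/8$.
3. At least $d/25$ indices $j\notin A$ satisfy $|\langle\mathbf h,\mathbf x_j\rangle|\ge2$.
4. $\|X^{-1}\|_F\le Kd$ and $\|\boldsymbol\mu\|\le KLHd$.

Condition 2 and the bound $\|X^{-1}\|_F=O(d)$ imply

$$\|\hat{\mathbf v}-\mathbf v\|\le\|X^{-1}\|_F\sqrt d\,r_L=O(d^{-3/2}).\tag{16}$$

*In family 0, a block is good with probability at least $1/8$.* The norm of a column of $X^{-1}$ is the reciprocal of the distance from one row of $X$ to the span of the others. By rotational invariance, for any fixed unit vector $\mathbf e$, the norm $\|X^{-1}\mathbf e\|$ therefore has the law of $\sqrt d/|\zeta|$, with $\zeta$ standard normal. Condition 1 thus has probability $\frac12\Pr(\frac12\le|\zeta|\le1)>0.149$.

Given Condition 1, Conditions 2 and 3 fail with probability $o(1)$ as $d\to\infty$. This follows from Gaussian tail bounds, the law of large numbers and $\Pr(|\zeta|\ge2)>0.045$.

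For Condition 4, let $\mathbf g$ be an independent standard Gaussian vector. The Paley–Zygmund inequality gives

$$\Pr\big(\|X^{-1}\mathbf g\|^2\ge\tfrac12\|X^{-1}\|_F^2\ \big|\ X\big)\ge\tfrac1{12}.$$

Since $\|X^{-1}\mathbf g\|$ has the law of $\|\mathbf g\|\sqrt d/|\zeta|$, it follows that $\|X^{-1}\|_F=O(d)$ in probability. Also $\mathbb E(\|X^{-\top}\mathbf v\|^2\mid X)=d\|X^{-1}\|_F^2$. Together with (16), this shows that $\mathbf e=\hat{\mathbf v}/\|\hat{\mathbf v}\|$ satisfies $\|X^{-\top}\mathbf e\|=O(\sqrt d)$ in probability.

Now condition on $X$ and $\mathbf v$. For $j\notin A$, the number $\varphi(p_j)$ depends only on the component of $\mathbf x_j$ along $\mathbf e$. The orthogonal components are independent centred Gaussians. Splitting (15) accordingly,

$$\mathbb E\big(\|\boldsymbol\mu\|\ \big|\ X,\mathbf v\big)\le\|X^{-\top}\mathbf e\|\big(\|\hat{\mathbf v}\|+LH\sqrt d\big)+LH\|X^{-1}\|_F .$$

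The right side is $O(LHd)$ in probability. For large $K$, Condition 4 therefore fails with probability below $0.01$, which proves the claim.

*The solution.* Suppose that all blocks are good, in either family. Then $p_j\in[0,H]$ for all $j$. We claim that the optimal $\omega$ is given in each block by $\theta=\hat{\mathbf v}$ and $q_{j,l}=f_l(p_j)$.

This point satisfies all the sampled constraints. For $j\notin A$, use the multipliers of (F3) with $y=p_j$. For $j\in A$, use those of (F2) with $a_0=\mu_j$ and $a_l=f_l(y_j)+o_l$. All these multipliers are supported on tight constraints. They give stationarity in the coordinates $q_{j,l}+o_l$, and (15) gives stationarity in $\theta$. Their sum in one block is

$$O\big(L\sqrt d\,\|\boldsymbol\mu\|+dL^2H\big)=O(d^2\ln^3d).$$

The sum over all blocks is thus at most $M$, and (12) applies. All sampled examples have margin at least one, and an unsampled query has margin $1-t_{y_j}$.

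In family 0, (16) gives $|p_j-y_j|=O(d^{-3/2})$ for every $j$. By (F1), every query has margin above $1/2$. Hence

$$\mathrm{err}_{1/2}(\mathbf w)=0.\tag{17}$$

In family 1, $\mathbf u=\mathbf v-\mathbf h$, so $|p_j-y_j|\ge|\langle\mathbf h,\mathbf x_j\rangle|-1$. By (F1), each index in Condition 3 gives a query with margin at most zero. Hence

$$\mathrm{err}_0(\mathbf w)\ge\frac{kd\ln2}{25m}>2\varepsilon.\tag{18}$$

*The margin of the distribution.* Still assuming that all blocks are good, define $\omega'$ by $\theta=\mathbf u$ and $q_{j,l}=f_l(y_j)$ for $l\ge1$. Then $|q_{j,0}-y_j|\le1$. Every constraint function is nonnegative at $f(y_j)$, and its coefficient on $q_{j,0}$ is at most one in absolute value. Thus $g(\omega')\ge-1$ for the whole family.

The vector (13) has squared norm $O(kd^2+kdL^2H^2+M)=O(kd^2\ln^3d)$. After rescaling by $\sqrt{4L+6}$, the distribution has margin $\Omega(1/(\sqrt k\,d\ln^2d))$. It therefore belongs to $\mathcal P(\gamma)$ when $c_1$ is large.

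### A.5 Comparison of the Two Families

Given the names and the $\mathbf x_j$, the vector $\mathbf v$ has law $\mathcal N(\iota\mathbf h,dI_d)$. On a good block, the ratio of its density in family 1 to its density in family 0 is

$$\exp\Big(\frac{\langle\mathbf v,\mathbf h\rangle}d-\frac{\|\mathbf h\|^2}{2d}\Big)\ge e^{-2}.$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and all blocks are good. On $\mathcal G$, by (17) and (18), the statistic fails in family 0 if $\hat E>\varepsilon$, and it fails in family 1 if $\hat E\le\varepsilon$. Since the sample is the same function of the names, the $\mathbf x_j$ and $\mathbf v$ in both families,

$$\Pr{}_0(\mathcal G,\hat E>\varepsilon)+\Pr{}_1(\mathcal G,\hat E\le\varepsilon)\ge e^{-2k}\Pr{}_0(\mathcal G)\ge(8e^2)^{-k}\Pr(\mathcal E)\ge2m^{-2k}.$$

The last step uses (14), $d\le m$ and $m\ge c_1$. On $\mathcal G$, the random distribution belongs to $\mathcal P(\gamma)$. By averaging, some member of $\mathcal P(\gamma)$ from one of the two families has failure probability at least $m^{-2k}$. ■

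## References

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. In *Advances in Neural Information Processing Systems 19*, 2007.

M. Bazinet, V. Zantedeschi, and P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6, 2010.

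G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. M. Roy. On the role of data in PAC-Bayes bounds. In *AISTATS*, 2021.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

S. Garatti and M. C. Campi. Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

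A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems*, 2002.

G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150, 2022.

E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor, and S. Sun. PAC-Bayes bounds with data dependent priors. *Journal of Machine Learning Research*, 13:3507–3531, 2012.

M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári. Tighter risk certificates for neural networks. *Journal of Machine Learning Research*, 22, 2021.

N. Privault. Laplace transform identities for the volume of stopping sets based on Poisson point processes. *Advances in Applied Probability*, 47, 2015.

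M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. In *Advances in Neural Information Processing Systems*, 2018.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. In *Advances in Neural Information Processing Systems*, 2024.

S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, 31, 1999.
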